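# LEARNING THEOREMS FOR ORBITS OF DIFFEOMORPHISMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the nearest neighbor rule learns every measurable function, in probability, from one orbit of a $C^2$ diffeomorphism of a compact surface, for every ergodic measure of positive entropy. This also holds for time-one maps of three-dimensional flows. In every dimension it holds for SRB measures, and for ergodic measures whose two extreme Lyapunov exponents carry entropy. In these cases the theorems of Cover–Hart and of Stone follow, for labels that are independent given the orbit, with no mixing assumption. With entropy zero the rule can fail, even on a horseshoe.

## 1 Theorems and open problems

An observer sees the states $x_0,x_1,\dots$ of a system, and after each state is told the value of an unknown function $f$ at that state. To guess $f(x_n)$, the observer finds the earlier state $x_{\tau(n)}$ nearest to $x_n$ and answers $f(x_{\tau(n)})$. Mycielski [11] studied this rule as a model of learning from the senses. If the states lie in a compact space and $f$ is continuous, the errors tend to $0$ for every sequence. If the states are independent and identically distributed in $\mathbb R^d$, then for every measurable $f$ and every $\varepsilon>0$,

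$$\lim_{n\to\infty}P\big(|f(x_{\tau(n)})-f(x_n)|<\varepsilon\big)=1. \tag{1}$$

Neither statement applies when each state determines the next one and $f$ is, say, the characteristic function of a complicated set. For deterministic data the rule is Lorenz's method of analogues [10]. We will show that, for large classes of smooth systems, entropy can take the place of independence.

Let $M\subset\mathbb R^d$ be a compact smooth submanifold without boundary, with the Euclidean distance. Let $T$ be a $C^2$ diffeomorphism of $M$, and let $\mu$ be an ergodic invariant Borel probability measure, of entropy $h$. We choose $x$ according to $\mu$ and put $x_t=T^tx$ for $t\in\mathbb Z$.

We allow several neighbors. Let $1\le k_n\le n$ and $k_n/n\to0$. Let $N_n(x)\subset\{0,\dots,n-1\}$ be the set of indices of the $k_n$ points nearest to $x_n$, with ties broken in any measurable way. For a bounded measurable $f:M\to\mathbb R$ put

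$$e_n(x)=\frac1{k_n}\sum_{s\in N_n(x)}|f(x_s)-f(x_n)|.$$

We consider two properties of $(T,\mu)$.

**(A)** For all such $(k_n)$ and $f$, we have $\int e_n\,d\mu\to0$.

**(B)** If moreover $(k_n)$ is nondecreasing and $k_{2n}/k_n$ is bounded, then $\frac1n\sum_{t=1}^ne_t(x)\to0$ for almost all $x$.

**Theorem 1.** *Suppose that $M$ is a surface, or that $\dim M=3$ and $T$ is the time-one map of a $C^2$ vector field. If $h>0$, then* (A) *and* (B) *hold.*

Nothing is assumed about mixing or about the regularity of $\mu$. After a modification of the system outside a large ball, the theorem applies to all compactly supported ergodic measures of positive entropy for Hénon maps and for the time-one map of the Lorenz equations.

Now let the dimension be arbitrary, and suppose that the largest Lyapunov exponent $\lambda$ is positive. The strong unstable manifolds are

$$W(x)=\Big\{y:\limsup_{j\to\infty}\tfrac1j\log|T^{-j}y-T^{-j}x|\le-\lambda\Big\}.$$

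Ledrappier and Young [9] define the entropy $h^+\le h$ of $\mu$ along these manifolds; we recall the definition in Section 3. It equals $h$ when $\lambda$ is the only positive exponent, whatever its multiplicity. Put $h^+=0$ if $\lambda\le0$, and let $h^-$ be the corresponding number for $T^{-1}$.

**Theorem 2.** *If $h^+>0$ and $h^->0$, then* (A) *and* (B) *hold.*

Recall that $\mu$ is an *SRB measure* if it has a positive exponent and its conditional measures on unstable manifolds are absolutely continuous.

**Theorem 3.** *If $\mu$ is an SRB measure, then* (A) *holds.*

Property (A) carries over to orbits the theorem of Mycielski, and also those of Cover and Hart [3] and of Stone [14].

**Corollary.** *Under the hypotheses of Theorem 1, 2 or 3, the relation* (1) *holds for every measurable $f$. Moreover, let $\eta:M\to[0,1]$ be measurable, and let the labels $Y_n\in\{0,1\}$ be independent given $x$, with $P(Y_n=1\mid x)=\eta(x_n)$. Then*

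$$P(Y_{\tau(n)}\ne Y_n)\to2\int\eta(1-\eta)\,d\mu .$$

*If $k_n\to\infty$ and $k_n/n\to0$, then the error probability of the majority vote over $N_n$ tends to the optimal value $\int\min(\eta,1-\eta)\,d\mu$.*

For the first two assertions apply (A), with $k_n=1$, to $\arctan f$ and to $\eta$. For the third take $f=\eta$. The average of the labels over $N_n$ differs from $\eta(x_n)$ in the mean by at most $\int e_n\,d\mu+k_n^{-1/2}$, and the excess error of the vote is at most twice that.

Exponential instability alone does not suffice.

**Theorem 4.** *For every $a<1$ there are a smooth diffeomorphism of a surface, an ergodic measure with exponents $\pm\log10$ and entropy $0$, and an open set with characteristic function $f$, such that*

$$\limsup_{n\to\infty}P\big(f(x_{\tau(n)})\ne f(x_n)\big)\ge a.$$

The earlier results on dependent data that I know assume more about $f$, assume more about the process, or change the rule. Kulkarni and Posner [8] allow arbitrary sequences but need continuity. Steinwart and Anghel [13] forecast dynamical systems by a kernel method, assuming summable decay of correlations. Hanneke [6] and Blanchard [1] designed other rules whose average error tends to $0$ on every stationary ergodic sequence. Blanchard also showed that the plain rule can fail on sequences from which learning is possible.

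The closest result is that of Dasgupta and So [4]. They show that the frequency of mistakes of the plain rule tends to $0$ for all measurable labels, provided the conditional law of $x_n$ given the past is uniformly dominated by an upper doubling measure. Along an orbit that law is a point mass. Nor need close returns resemble independent samples: Downarowicz and Lacroix [5] showed that under positive entropy they can come in enormous clusters.

The idea of the proof is as follows. If the rule fails, a small set of old points serves as neighbors for a large set of new ones. Then the orbit must often land unusually close to an isolated cluster of those old points. Each such event constrains the orbit at a later time, when the distance involved has been magnified to unit size. It also constrains the orbit at an earlier time. Many events may share the same later time, or the same earlier time, but not both. So in one of the two directions of time the orbit obeys a positive density of constraints, and positive entropy makes this exponentially unlikely.

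Some of the tools are borrowed. The cones in Section 2 are Stone's, and the count by nested nets is close to an argument in [4]. The linearization in Proposition 5 is a simple case of non-stationary normal forms (see [7]). The measure estimates follow the usual ones for porous sets.

I have not been able to decide *whether $h>0$ alone implies* (A) *when $\dim M\ge3$*. I also leave open *whether every SRB measure satisfies* (B), and *whether* (A) *extends to all integrable $f$*.

## 2 Points which are used many times

Intervals of time are sets of integers. Under the hypotheses of Theorems 1–3 the measure $\mu$ has no atoms, so we may assume that the points $x_t$ are distinct. The letter $c_0$ denotes constants depending only on $M$.

A *$k$-system in $[0,n]$* consists of a set $U\subset[0,n]$ and a map $z:U\to[0,n]$ with $z(t)<t$, subject to the following condition. Put $\sigma(t)=|x_t-x_{z(t)}|$. Then, for every $t\in U$, fewer than $k$ times $t'\in U$ satisfy both $t'<t$ and $|x_{t'}-x_t|<\sigma(t)$. We always write $Z=z(U)$.

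For $Q\ge1$ and $r>0$,

$$\text{a ball of radius }Qr\text{ contains at most }c_0Q^dk\text{ points }x_t\text{ with }t\in U,\ \sigma(t)>r. \tag{2}$$

Indeed, cut the ball into sets of diameter at most $r$. If one of them contained $k+1$ such points, the last of these would violate the definition.

**Proposition 1.** *For every $R\ge100$ there is a constant $C_R$ with the following property. For every $k$-system in $[0,n]$ there is a set $Z'$ with $Z\subset Z'\subset[0,n]$ and $|Z'|\le c_0|Z|$, such that all but at most $C_Rk|Z|$ times $t\in U$ satisfy:*

(i) *$\sigma(t)\le1/R$;*

(ii) *if $s\in Z'$ and $|x_s-x_{z(t)}|\le R\sigma(t)$, then $|x_s-x_{z(t)}|\le\sigma(t)/4$;*

(iii) *$z(t)\le t-R$, and there is $s\in Z'$ with $s\ge t+R$ and $|x_s-x_{z(t)}|\le\sigma(t)/4$.*

*Call these times deep. For $2\le Q\le R/2$, no point belongs to more than $c_0k\log Q$ of the annuli*

$$A_t(Q)=\{y:\sigma(t)/2\le|y-x_{z(t)}|\le Q\sigma(t)\},\qquad t\text{ deep}.$$

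PROOF. Divide $\mathbb R^d\setminus\{0\}$ into $c_0$ cones, in each of which any two vectors make an angle less than $60^\circ$. Group the times $t\in U$ according to $z(t)$ and the cone containing $x_t-x_{z(t)}$. Let $Z'$ consist of $Z$ and the last member of each group.

By (2), condition (i) fails for at most $c_0R^dk$ times.

For (ii), choose maximal $2^j$-separated subsets $P_j$ of $\{x_s:s\in Z'\}$ with $P_{j+1}\subset P_j$. This can be done by starting with a single point for large $j$ and adding points as $j$ decreases. Suppose that (ii) fails for $t$ and $s$, and define $j$ by $8\cdot2^j\le\sigma(t)<16\cdot2^j$. There are points of $P_j$ within $2^j$ of $x_s$ and of $x_{z(t)}$. They are distinct, they are at most $18R\,2^j$ apart, and both lie within $33R\,2^j$ of $x_t$.

Fix $b$ with $2^b>18R$. One of the two points lies in $P_j\setminus P_{j+b}$. A given point lies in $P_j\setminus P_{j+b}$ for at most $b$ values of $j$. Hence, by (2), condition (ii) fails for at most $c_0bR^dk|Z'|$ times.

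For (iii), let $t^*$ be the last member of a group. If $t<t^*$ is in that group and $\sigma(t)\le\sigma(t^*)$, the angle condition gives $|x_t-x_{t^*}|<\sigma(t^*)$. So there are fewer than $k$ such $t$. Discard them, together with the members satisfying $t>t^*-R$ or $t<z(t)+R$. Every remaining member which satisfies (ii) satisfies (iii) with $s=t^*$.

Finally, fix $y$. Let $p$ be a point of $\{x_s:s\in Z'\}$ nearest to $y$, and put $\delta=|y-p|$. If $t$ is deep and $y\in A_t(Q)$, then $|p-x_{z(t)}|\le2Q\sigma(t)$. So $|p-x_{z(t)}|\le\sigma(t)/4$ by (ii). It follows that

$$\delta/Q\le\sigma(t)\le4\delta,\qquad |x_t-p|\le2\sigma(t).$$

By (2), each dyadic range of values of $\sigma(t)$ contributes at most $c_0k$ times. □

The next two propositions will be proved in Sections 3 and 4.

**Proposition 2.** *Suppose that $h^+>0$ and $h^->0$. For every $\varepsilon>0$ there is a $C$ such that, for almost all $x$, all large $n$ and all $k$, every $k$-system in $[0,n]$ satisfies*

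$$|U|\le\varepsilon n+Ck|Z|.$$

**Proposition 3.** *Suppose that $\mu$ is an SRB measure. For every $\varepsilon>0$ there is a $C$ with the following property. For every $n$ and every $\Theta\subset[0,n]$ there is a function $\nu\ge0$ with $\int\nu\,d\mu\le\varepsilon(n+1)$ such that, for almost all $x$, every $k$-system in $[0,n]$ with $Z\subset\Theta$ satisfies*

$$|U|\le\nu(x)+\varepsilon k|\Theta|+Ck|Z|.$$

DEDUCTION OF THEOREMS 2 AND 3. For $t\in(n,2n]$ we define sets $N'_t$ of earlier times.

- For (A), let $N'_t=t-n+N_n(T^{t-n}x)$ and $k=k_n$.
- For (B), let $N'_t=N_t(x)$ and $k=k_{2n}$.

In both cases $k/\beta\le|N'_t|\le k$ for a constant $\beta$. Also, $N'_t$ consists of nearest neighbors of $x_t$ taken from a set of times containing $(n,t)$. Hence any choice of $z(t)\in N'_t$, on any $U\subset(n,2n]$, gives a $k$-system in $[0,2n]$. Put

$$\Sigma_n=\sum_{t=n+1}^{2n}\frac1{|N'_t|}\sum_{s\in N'_t}|f(x_s)-f(x_t)|.$$

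In the first case $\int\Sigma_n\,d\mu=n\int e_n\,d\mu$. In the second case $\Sigma_n=\sum_{t=n+1}^{2n}e_t$.

Assume that $|f|\le1$. Given $\varepsilon$, take $C$ from the relevant proposition and put $\delta=\varepsilon/(C+1)$. By Lusin's theorem there is a continuous $g$ with $|g|\le1$ and $\mu(f\ne g)<\delta$. Let $S=\{s\in[0,2n]:f(x_s)\ne g(x_s)\}$.

Choose $z(t)$ to be the farthest member of $N'_t$ and apply (2). For each $r>0$, only $O(k)=o(n)$ times $t$ have a neighbor at distance greater than $r$. Since $g$ is uniformly continuous,

$$\Sigma_n\le2|S|+\frac{2\beta}k\sum_t|N'_t\cap S|+o(n),$$

where $o(n)$ is uniform in $x$.

Form a random set $\Theta\subset[0,2n]$ by keeping each time independently with probability $1/k$, and write $E_\Theta$ for the expectation. Let $U$ be the set of $t$ for which $N'_t\cap S\cap\Theta$ is not empty, and let $z(t)$ be the least element of that set. Since $1-(1-1/k)^j\ge j/(2k)$ for $0\le j\le k$,

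$$\frac1k\sum_t|N'_t\cap S|\le2E_\Theta|U|.$$

Moreover $E_\Theta(k|Z|)\le|S|$ and $E_\Theta(k|\Theta|)=2n+1$.

Under the hypotheses of Theorem 2, Proposition 2 gives

$$\Sigma_n\le2|S|+4\beta(2\varepsilon n+C|S|)+o(n).$$

By the ergodic theorem $|S|\le3\delta n$ for large $n$. As $\varepsilon$ is arbitrary, $\Sigma_n/n\to0$ almost everywhere. This gives (A) by bounded convergence, and (B) by summation over dyadic intervals.

Under the hypothesis of Theorem 3 we apply Proposition 3 and integrate. Since $\int|S|\,d\mu\le\delta(2n+1)$, we get $\limsup\int e_n\,d\mu=O(\varepsilon)$, with an absolute constant. This proves (A). □

## 3 Proofs of Theorems 1 and 2

Theorem 1 is a case of Theorem 2. If $h>0$, Ruelle's inequality [12], applied to $T$ and to $T^{-1}$, shows that there are a positive and a negative exponent. On a surface there are no others. For a three-dimensional flow the third exponent, in the direction of the vector field, is $0$. So $h^+=h^-=h$.

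It remains to prove Proposition 2. Assume that $h^+>0$, and let $L\ge2$ be a Lipschitz constant for $T$ and $T^{-1}$. Thus $e^\lambda\le L$.

We use the following facts from [9]. There is a measurable partition $\xi$ such that $T^{-1}\xi$ refines $\xi$, and almost every cell $\xi(x)$ is a relatively compact neighborhood of $x$ in $W(x)$. In particular,

$$\operatorname{diam}T^{-j}\xi(x)\le e^{-\lambda j+o(j)}. \tag{3}$$

The number $h^+$ is the conditional entropy $H_\mu(T^{-1}\xi\mid\xi)$.

Let $\mu_x$ be the conditional measure on $\xi(x)$. Since $h^+$ is finite, almost every cell of $\xi$ is, up to a null set, a countable union of cells of $T^{-K}\xi$ of positive conditional measure, for each $K$. Since $h^+>0$, we have $\mu_x\ne\delta_x$ on a set of positive measure.

Put

$$L_i(x)=\sup_{y\ne x}\frac{|T^iy-T^ix|}{|y-x|}.$$

**Proposition 4.** *There is a constant $D$ such that, for almost all $x$:*

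(a) *$\frac1i\log L_i(x)\to\lambda$, and $L_{i-j}(x_{-i})\le e^{\lambda(i-j)+o(i)}$ uniformly for $0\le j\le i$;*

(b) *for all large $n$, $|x_s-x_t|\ge e^{-Dn}$ whenever $0\le s<t\le n$.*

PROOF. (a) The sequence $\log L_i$ is subadditive, so $\frac1i\log L_i$ converges to a constant $\lambda^*\ge\lambda$. Fix $N$, and choose a small $r_0$ such that $|y-x|\le r_0$ implies $|T^Ny-T^Nx|\le2\|D_xT^N\|\,|y-x|$. Following two orbits of $T^N$ until their distance first exceeds $r_0$, we obtain

$$L_{qN}(x)\le\frac{\operatorname{diam}M}{r_0}\max_{q'\le q}\prod_{j<q'}2\|D_{x_{jN}}T^N\|.$$

The ergodic theorem for $T^N$ gives $N\lambda^*\le\log2+\int\log\|DT^N\|\,d\mu$. Letting $N\to\infty$, we get $\lambda^*=\lambda$.

For $\gamma>0$ put $l(x)=\sup_iL_i(x)e^{-(\lambda+\gamma)i}$. The function $\log l\circ T-\log l$ is bounded, so $\log l(x_{-i})=o(i)$ almost everywhere. This gives the second assertion.

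(b) Let $B_m(x,r)=\{y:|T^jy-T^jx|<r\text{ for }0\le j<m\}$. By the local entropy theorem of Brin and Katok [2], almost every $x$ belongs to one of the sets

$$X_i=\{x:\mu(B_m(x,1/i))\le e^{-hm/2}\text{ for all }m\ge i\}.$$

Fix an integer $b$ with $bh>4d\log L$, and let $O_q=\{x:|T^qx-x|\le L^{-(b+1)q}\}$. For $x\in O_q$ and $0\le j<bq$ we have $|x_j-x_{j\bmod q}|\le bL^{-q}$. So if $x,y\in O_q$ and $|x-y|\le L^{-2q}$, then $y\in B_{bq}(x,1/i)$, provided $q$ is large. Hence

$$\mu(O_q\cap X_i)\le c_0L^{2dq}e^{-hbq/2},$$

which is summable in $q$. For almost all $x$ there is therefore a $c(x)>0$ with $|x_q-x_0|\ge c(x)L^{-(b+1)q}$ for all $q\ge1$. Finally, $|x_t-x_s|\ge L^{-s}|x_{t-s}-x_0|$. □

Let $E(x)$ be the Oseledets subspace of the exponent $\lambda$. The next proposition says that a cell, however far it is pulled back, remains spread out at the scale of its own size.

**Proposition 5.** *There is a measurable family of nonzero subspaces $V(x)\subset E(x)$ with $D_xT\,V(x)=V(Tx)$ and the following property. Put $\Lambda_j(x)=\|D_xT^{-j}|_{V(x)}\|$. For almost all $x$, all large enough $K$ and all $j\ge K$:*

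(a) *$|T^{-j}y-T^{-j}x|\le K\Lambda_j(x)$ for $\mu_x$-almost all $y$;*

(b) *there is a union of cells of $T^{-K}\xi$, of $\mu_x$-measure at least $1/K$, on which $|T^{-j}y-T^{-j}x|\ge\Lambda_j(x)/K$ for $\mu_x$-almost all $y$.*

PROOF. For $y\in\xi(x)$ let $v_j(y)$ be the orthogonal projection of $T^{-j}y-x_{-j}$ on the tangent space at $x_{-j}$. By (3) and Taylor's formula, both

$$T^{-j}y-x_{-j}-v_j(y)\qquad\text{and}\qquad D_{x_{-j-1}}T\,v_{j+1}(y)-v_j(y)$$

have length at most $e^{-2\lambda j+o(j)}$, uniformly in $y$. We sum a telescoping series, using Proposition 4(a) and $\|DT^i\|\le L_i$. It follows that

$$H_x(y)=\lim_{i\to\infty}D_{x_{-i}}T^i\,v_i(y)$$

exists uniformly on $\xi(x)$, and that

$$|T^{-j}y-x_{-j}-D_xT^{-j}H_x(y)|\le e^{-2\lambda j+o(j)}. \tag{4}$$

Thus $H_x$ is bounded and continuous. By (3) and (4) its values lie in $E(x)$. If $H_x(y)=0$, then $|y-x|\le L_j(x_{-j})e^{-2\lambda j+o(j)}\to0$, so $y=x$.

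Let $V(x)$ be the least linear subspace containing $H_x(y)$ for $\mu_x$-almost all $y$. On $(T^{-1}\xi)(x)$ we have $H_{Tx}(Ty)=D_xT\,H_x(y)$, and $\mu_{Tx}$ is the image of the normalized restriction of $\mu_x$ to this set. Hence $V(Tx)\subset D_xT\,V(x)$. By invariance and ergodicity of $\mu$, the dimension of $V$ is constant, so the inclusion is an equality. The dimension is positive, because $\mu_x\ne\delta_x$ on a set of positive measure.

Since $\Lambda_j(x)=e^{-\lambda j+o(j)}$, the error in (4) is $o(\Lambda_j(x))$. This proves (a).

The diameter of $(T^{-K}\xi)(y)$ decreases with $K$. By (3) and invariance it tends to $0$ in measure, and hence almost everywhere. So we can choose $y_1,\dots,y_p\in\xi(x)$ such that the vectors $H_x(y_i)$ form a basis of $V(x)$, and the cells $(T^{-K}\xi)(y_i)$ have positive $\mu_x$-measure and diameters tending to $0$.

There is a $c>0$ such that $\max_i|AH_x(y_i)|\ge2c\|A\|$ for every linear map $A$ defined on $V(x)$. Fix cells $C_i\ni y_i$ so small that $|H_x-H_x(y_i)|\le c$ on $C_i$. For each $j$ there is then an $i$ such that $|D_xT^{-j}H_x(y)|\ge c\Lambda_j(x)$ for almost all $y\in C_i$. Together with (4), this proves (b) for all large $K$. □

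Given $x$, integers $n$ and $J$, and a set $Y\subset[0,n]$, call a pair $(t,r)$ a *hit* if $t\in[0,n]$, $e^{-Dn}\le r\le L^{-2J}$, and:

1° some $s\in Y$ with $s\le t-J$ satisfies $|x_s-x_t|\le r$;

2° no $s\in Y$ satisfies $r<|x_s-x_t|\le L^{2J}r$.

**Proposition 6.** *Let $0<\alpha<1$ and $D'=1+2D/\lambda$. There is a set $G$ with $\mu(M\setminus G)<\alpha/(30D')$ such that $\sum_n\mu(\Omega_n)<\infty$ for all large $J$ divisible by $4$. Here $\Omega_n$ is the set of $x$ with the following two properties.*

(i) *At most $\alpha n/10$ times $m\in[0,D'n]$ have $x_m\notin G$.*

(ii) *For some $Y\subset[0,n]$ with $|Y|\le n/J$ there are hits $(t_0,r_0),\dots,(t_q,r_q)$ with*

$$x_{t_i}\in G,\qquad t_i-t_{i-1}\ge J,\qquad r_i\le L_{t_i-t_{i-1}}(x_{t_{i-1}})\,r_{i-1},$$

*and $r_i\le r_{i-1}$ for at least $\alpha n/J$ indices $i$.*

PROOF. Put $\gamma=\alpha\lambda/60$. On $E(x)$ use the Lyapunov norm

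$$|v|'=\sum_{i\in\mathbb Z}e^{-\lambda i-\gamma|i|}|D_xT^iv|.$$

Then $|v|\le|v|'$ and $e^{\lambda-\gamma}|v|'\le|D_xTv|'\le e^{\lambda+\gamma}|v|'$.

Let $G$ be the set of points at which the conclusions of Proposition 5 hold with a given integer $K$, and at which

$$|v|'\le K|v|\ \text{ on }E(x),\qquad L_i(x)\le Ke^{(\lambda+\gamma)i}\ \text{ for all }i\ge0.$$

Fix $K$ so large that $G$ has the required measure. From now on $J$ is large in terms of these constants.

*Step 1: the times at which the hits are decided.* Let $\ell(t,m)$ be the logarithm of the norm of $D_{x_m}T^{t-m}:V(x_m)\to V(x_t)$, computed in the Lyapunov norms. Increasing $t$ by $1$ increases $\ell$ by a number in $[\lambda-\gamma,\lambda+\gamma]$. Increasing $m$ by $1$ decreases $\ell$ by such a number. Also $\ell(t,t)=0$.

For $x\in\Omega_n$ let $a_i$ be the largest $m$ with $\ell(t_i,m)\ge\log r_i$. Then $t_i\le a_i\le D'n$. With $\Delta_i=t_i-t_{i-1}$ we have

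$$\ell(t_i,a_{i-1})\ge\log r_{i-1}+(\lambda-\gamma)\Delta_i.$$

If $r_i\le r_{i-1}$, this gives $a_i\ge a_{i-1}+J/2$. For every $i$, the right side is at least $\log r_i-2\gamma\Delta_i-\log K$, since $x_{t_{i-1}}\in G$. For large $J$ it follows that $a_i\ge a_{i-1}-3\gamma\Delta_i/\lambda$. So the downward steps of the sequence $(a_i)$ have total length at most $3\gamma n/\lambda=\alpha n/20$.

For each $i$ with $a_i-a_{i-1}\ge J/2$ put $I_i=[a_i-J/2,\,a_i-J/4)$, and let $I$ be the union of these intervals. If $m$ belongs to $u$ of them, the sequence $(a_i)$ crosses $m+\frac12$ upward at least $u$ times, and so downward at least $u-1$ times. Hence

$$|I|\ge\alpha n/4-\alpha n/20=\alpha n/5.$$

For $m\in I_i$ we have

$$e^{\lambda J/5}r_i\le e^{\ell(t_i,m)}\le L^Jr_i\le L^{-J}, \tag{5}$$

and the last bound implies $m-t_i\ge J/2\ge K$. Thus $I\subset[0,D'n]$. By (i),

$$x_m\in G\quad\text{for at least }\alpha n/10\text{ times }m\in I. \tag{6}$$

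*Step 2: counting the records.* Call

$$\omega=\big(Y,\ (t_i,\,a_i,\,\lfloor\log r_i\rfloor)_{0\le i\le q}\big)$$

a *record* of $x$. It determines the intervals $I_i$. We have $q\le n/J$.

Each of the three integer sequences in $\omega$ has terms of size $O(n)$ and total variation $O(n)$, with constants independent of $J$. For $(a_i)$ this follows from the bound on its downward steps. For $(\log r_i)$ it follows from the fact that its upward steps total at most $n\log L$. Hence, for large $n$, the number of records is at most

$$\exp\big(O(n\log J/J)\big). \tag{7}$$

Let $\Omega_\omega$ be the set of $x\in\Omega_n$ which have the record $\omega$. Up to a null set it is analytic, so it is measurable.

*Step 3: holes in $\Omega_\omega$.* Let $x\in\Omega_\omega$, $m\in I_i$ and $x_m\in G$. Write $t=t_i$, $r=r_i$ and $\Lambda=\Lambda_{m-t}(x_m)$. Since $x_t$ and $x_m$ lie in $G$, (5) gives

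$$e^{\lambda J/5}r/K\le\Lambda\le KL^Jr. \tag{8}$$

Let $x'\in\Omega_\omega$ lie in the same cell of $T^{-m}\xi$ as $x$. We neglect a set of such $x'$ of conditional measure zero. By 1°, applied to $x'$, there is an $s\in Y$ with $s\le t-J$ and $|x'_s-x'_t|\le3r$. Proposition 5(a) gives $|x'_t-x_t|\le K\Lambda$, and also

$$|x'_s-x_s|\le K\Lambda_{t-s}(x_t)\,\Lambda\le K^2e^{-\lambda J/2}\Lambda.$$

By (8), for large $J$ we get $|x_s-x_t|\le3r+2K\Lambda\le L^{2J}r$. Now 2°, applied to $x$, improves this to $|x_s-x_t|\le r$. Using (8) again,

$$|x'_t-x_t|\le4r+K^2e^{-\lambda J/2}\Lambda<\Lambda/K.$$

Compare this with Proposition 5(b) at the point $x_m$. The cell $(T^{-m}\xi)(x)$ contains a union of cells of $T^{-m-K}\xi$, of conditional measure at least $1/K$, which meets $\Omega_\omega$ in a set of conditional measure zero.

*Step 4: the measure of $\Omega_\omega$.* Let $\mathcal F_m$ be the $\sigma$-field of $T^{-m}\xi$. These $\sigma$-fields increase with $m$. Put

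$$F_m=\{\mu(\Omega_\omega\mid\mathcal F_m)>0\},\qquad p_m=\mu(F_{m+K}\mid\mathcal F_m).$$

Almost every $x\in\Omega_\omega$ lies in all the sets $F_m$. By Step 3, it satisfies $0<p_m(x)\le1-1/K$ whenever $m\in I$ and $x_m\in G$.

For each residue class modulo $K$, form the product of $1_{F_{m+K}}/p_m$ over the times $m\in[0,D'n]$ in that class, with $0/0=0$. By successive conditioning, each product has expectation at most $1$. By (6), at almost every point of $\Omega_\omega$ one of the $K$ products is at least $(1-1/K)^{-\alpha n/(10K)}$. Therefore

$$\mu(\Omega_\omega)\le K\exp\big(-\alpha n/(10K^2)\big).$$

This bound does not depend on $J$. For large $J$, its product with (7) is summable in $n$. □

PROOF OF PROPOSITION 2. Assume $\varepsilon<1$ and put $\alpha=\varepsilon/10$. Apply Proposition 6 to $T$ and to $T^{-1}$, with a common $D$ and a common $J$. This gives sets $G^\pm$ and $\Omega_n^\pm$.

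For almost all $x$ and all large $n$, the Borel–Cantelli lemma gives

$$x\notin\Omega_n^+,\qquad T^nx\notin\Omega_n^-. \tag{9}$$

For such $x$ and $n$ we may also assume Proposition 4(b). By the ergodic theorem on the intervals $[-D'n,D'n]$, we may assume that condition (i) of Proposition 6 holds both for $(T,x)$ and for $(T^{-1},T^nx)$.

Put $R=7L^{2J}$. Let $B$ be a large integer, and let $C$ be large compared with $C_R$, $B$ and $J$. Suppose that a $k$-system satisfies $|U|>\varepsilon n+Ck|Z|$. Then $k|Z|\le(n+1)/C$. So $Bk\le n$, and the set $Z'$ of Proposition 1 has at most $n/J$ elements.

For every $t$ let $\rho(t)$ be the $Bk$-th smallest of the numbers $|x_{t+j}-x_t|$, $0<|j|\le n$. Directly from the definition of $L_i$,

$$\rho(t+i)\le L_i(x_t)\,\rho(t), \tag{10}$$

and the same holds for $T^{-1}$.

We compare $\rho$ with $\sigma$. Among the times of $U$ with a given value of $z(t)$, all but at most $Bk$ have $Bk$ others with no larger value of $\sigma$. These times satisfy $\rho(t)\le2\sigma(t)$.

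In the other direction, if $t$ is deep and $\rho(t)<\sigma(t)/2$, then $A_t(2)$ contains at least $Bk$ of the points $x_{-n},\dots,x_{2n}$. By Proposition 1 this happens for at most $c_0n/B$ times. We take $B$ so large that this is at most $\alpha n$.

Since $C\ge C_R+B$, at least $8\alpha n$ times $t\in U$ are deep and satisfy

$$\sigma(t)/2\le\rho(t)\le2\sigma(t),\qquad x_t\in G^+\cap G^-.$$

For such a time put $r=3\rho(t)$, so that $\frac32\sigma(t)\le r\le6\sigma(t)$. Then $e^{-Dn}\le r\le L^{-2J}$. If $s\in Z'$ and $|x_s-x_t|\le L^{2J}r$, then $|x_s-x_{z(t)}|\le R\sigma(t)$, and hence $|x_s-x_t|\le\frac54\sigma(t)\le r$. Together with Proposition 1(iii), this shows two things:

- $(t,r)$ is a hit for $T$ and $x$, with $Y=Z'$;
- $(n-t,r)$ is a hit for $T^{-1}$ and $T^nx$, with $Y=n-Z'$.

Some residue class modulo $J$ contains at least $8\alpha n/J$ of these times. List them as $t_0<\dots<t_q$, with radii $r_0,\dots,r_q$. For large $n$, one of the inequalities $r_i\le r_{i-1}$ and $r_{i-1}\le r_i$ holds for at least $\alpha n/J$ indices. In view of (10), the first case gives $x\in\Omega_n^+$ and the second gives $T^nx\in\Omega_n^-$. Both contradict (9). □

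## 4 Proof of Theorem 3

Here the conditional measures are spread out at all scales, and one direction of time is enough.

PROOF OF PROPOSITION 3. Now let $\xi$ be a partition as in [9] for the full unstable manifolds, whose dimension is $p\ge1$. There is a $c>0$ such that almost every cell $X$ satisfies $\operatorname{diam}T^{-q}X\le e^{-cq}$ for all large $q$. The conditional measure on $X$ is absolutely continuous with respect to $p$-dimensional volume.

Given $R$ and $\Theta$, call a time $t\in[0,n]$ *sparse* if there is an $s\in\Theta$ with $s\le t-R$ such that, for $\sigma=|x_t-x_s|$:

- $\sigma\le1/R$;
- the points $x_u$, $u\in\Theta$, which lie within $R\sigma/3$ of $x_t$ can be covered by at most $\sqrt R+1$ balls of radius $\sigma$.

Let $\nu(x)$ be the number of sparse times.

Consider a $k$-system with $Z\subset\Theta$. A deep time $t$ is sparse unless $A_t(R/2)$ contains more than $\sqrt R$ of the points $x_u$, $u\in\Theta$. By Proposition 1,

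$$|U|\le\nu(x)+\frac{c_0\log R}{\sqrt R}\,k|\Theta|+C_Rk|Z|.$$

It remains to show that the probability that $t$ is sparse tends to $0$ as $R\to\infty$, uniformly in $n$, $t$ and $\Theta$.

Regard this event as a set of points $y=x_t$. Fix a cell $X$, and a disc $\mathcal D$ in its unstable manifold which is a bi-Lipschitz image of a $p$-dimensional ball. Let $\Gamma$ be the set of $y\in X\cap\mathcal D$ for which $t$ is sparse. For each $y\in\Gamma$ choose a witness $s$, put $q(y)=t-s\ge R$, and write $\sigma(y)$ for the distance. Assume $R$ so large that $\operatorname{diam}T^{-q}X\le e^{-cq}$ for $q\ge R$. Constants below may depend on $\mathcal D$.

For a given $q$, the points $y\in\Gamma$ with $q(y)=q$ and $\sigma(y)<e^{-cq}$ form a set of diameter at most $3e^{-cq}$. These sets have total volume $O(e^{-cR})$. Remove them from $\Gamma$.

By Vitali's covering lemma there are points $y_i\in\Gamma$, with $\sigma_i=\sigma(y_i)$, such that the balls $B(y_i,R\sigma_i/100)$ are disjoint, and for every $y\in\Gamma$ there is an $i$ with

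$$\sigma(y)\le2\sigma_i,\qquad|y-y_i|\le3R\sigma_i/100.$$

For this $i$,

$$|y-T^{-q(y)}y_i|\le\sigma(y)+e^{-cq(y)}\le4\sigma_i.$$

The point $T^{-q(y)}y_i$ lies on the orbit of $y_i$, its time index belongs to $\Theta$, and it is within $R\sigma_i/3$ of $y_i$. So it lies in one of the covering balls for $y_i$. Hence $y$ lies in the concentric ball of radius $5\sigma_i$.

Disjointness gives $\sum_i(R\sigma_i)^p=O(1)$. Therefore the volume of $\Gamma$ is

$$O\Big(\sqrt R\sum_i\sigma_i^p\Big)=O(R^{-1/2}).$$

Countably many discs cover $X$. By absolute continuity, the conditional probability on $X$ that $t$ is sparse tends to $0$, uniformly over the countably many choices of $n$, $t$ and $\Theta$. Dominated convergence completes the proof. □

## 5 A counter-example with entropy zero

We prove Theorem 4. For $w\in\{0,1\}^{\mathbb Z}$ put

$$\pi(w)=\Big(\sum_{i\ge0}w_i10^{-i},\ \sum_{i\ge1}w_{-i}10^{-i}\Big).$$

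On the image of $\pi$ the shift becomes the horseshoe map $(u,v)\mapsto(10(u-w_0),(v+w_0)/10)$. It maps two disjoint rectangles affinely onto two disjoint rectangles, preserving orientation. So it extends to a smooth diffeomorphism of a sphere in $\mathbb R^3$ with a flat part containing the rectangles. Every invariant measure on the horseshoe has exponents $\pm\log10$.

If $\Delta=\min\{|i|:w_i\ne w'_i\}$, then $|\pi(w)-\pi(w')|$ lies between $\frac12 10^{-\Delta}$ and $2\cdot10^{-\Delta}$. So a larger $\Delta$ always means a smaller distance.

**Proposition 7.** *Let $w$ be periodic and let $b\ge10$ be an integer. There are a sequence $w'$ of even least period $P\ge b$, differing from $w$ on a set of density at most $1/b$, and $P$-periodic sets $\mathcal H,\mathcal G\subset\mathbb Z$, of densities $1/b$ and at least $1-5/b$, with the following property. For every $t\in\mathcal G$ the function*

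$$\Delta(s,t)=\min\{|i|:w'_{s+i}\ne w'_{t+i}\},\qquad t-P/2\le s<t,$$

*has a unique maximum point. That point lies in $\mathcal H$, and the maximum is at most $P$.*

PROOF. Let $q_0$ be a period of $w$. Take large primes $p_1<p_2<2p_1$, and put

$$u=w+1_{p_1\mathbb Z}+1_{p_2\mathbb Z}\pmod2.$$

Let $q$ be the least period of $u$. The number $qq_0p_2$ is a period of $1_{p_1\mathbb Z}$, so $p_1$ divides $q$. Likewise $p_2$ divides $q$, and hence $q\ge p_1^2$.

The sequence $u$ satisfies the linear recurrence modulo $2$ with polynomial $(1+X^{q_0})(1+X^{p_1})(1+X^{p_2})$. Therefore two blocks of $u$ of length $4p_1$ are equal only if their positions are congruent modulo $q$.

Put $g=\lfloor q/b\rfloor$, and write each time as $t=(eb+c)q+i$ with $0\le c<b$ and $0\le i<q$. We obtain $w'$ by changing $u_t$ in two cases:

1° $c\ge1$, and $i=b-c$ or $i=q-1-b+c$;

2° $e$ is odd, and $i\in\{g,2g,\dots,(b-1)g\}$.

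For large $p_1$ these cases are disjoint, and $w'$ differs from $w$ on a set of density at most $1/b$.

A block of length $2g+1$ contains at most five changed places. So any two such blocks have corresponding unchanged sub-blocks of length $4p_1$. Thus

$$\Delta(s,t)\le g\quad\text{if }s\not\equiv t\pmod q.$$

The $2b$ patterns of changes are distinct, so the least period of $w'$ is $P=2bq$.

Let $\mathcal H$ be the set of times with $c=0$. Let $\mathcal G$ be the set of times with $c\ge1$ and $2g\le i<q-2g$. For $t\in\mathcal G$ consider the times $s\in[t-bq,t)$ congruent to $t$ modulo $q$.

If the first index of $s$ is $e-1$, then $\Delta(s,t)\le g$ by 2°. If $s=(eb+c')q+i$ with $1\le c'<c$, then

$$\Delta(s,t)=\min(i,q-1-i)-b+c'.$$

For $c'=0$ we have instead $\Delta(s,t)=\min(i,q-1-i)-b+c$. This value exceeds $g$ and all the other values, and it is less than $P$. □

PROOF OF THEOREM 4. Start with $w^{(0)}=0$. Apply Proposition 7 repeatedly, with parameters $b_j$, to obtain $w^{(j)}$, $P_j$, $\mathcal H_j$ and $\mathcal G_j$. Let the $b_j$ grow so fast that

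$$\sum_j\frac2{b_j}<1-a,\qquad(6P_j+1)\sum_{i>j}\frac1{b_i}\le\frac1{b_j}.$$

Let $\theta$ be distributed according to Haar measure on the profinite integers, so that $\theta$ is uniform modulo every $P_j$. By the Borel–Cantelli lemma, $w_t=\lim_jw^{(j)}_{\theta+t}$ exists almost surely. Let $\mu$ be the law of $\pi(w)$. This system is a factor of an ergodic rotation of a compact group, so it is ergodic and has entropy $0$.

Let $H_j$ be the image under $\pi$ of the set of sequences which agree on $[-P_j,P_j]$ with $(w^{(j)}_{t+i})_i$ for some $t\in\mathcal H_j$. Define $G_j$ in the same way, using $[-3P_j,3P_j]$ and $\mathcal G_j$. A block of $w^{(j)}$ of length $P_j$ determines its position modulo $P_j$. Hence

$$\mu(H_j)\le2/b_j,\qquad\mu(G_j)\ge1-6/b_j.$$

The union of the $H_j$ is the trace on the horseshoe of an open set $F$, and $\mu(F)<1-a$. Put $n=P_j/2$. If $x_n\in G_j$, Proposition 7 shows that $x_{\tau(n)}\in H_j\subset F$. Thus, for $f=1_F$,

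$$P\big(f(x_{\tau(n)})\ne f(x_n)\big)\ge\mu(G_j\setminus F)\ge a-6/b_j.$$

Letting $j\to\infty$ proves the theorem. □
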